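# Optimal cooling of multiphase steel without Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The control of a cooling line for multiphase steel is studied for a cost functional without Tikhonov term. A semilinear heat equation is coupled with a rate law for the ferrite fraction, and the control is a time-dependent heat transfer coefficient. The coolant temperature is assumed to be independent of time, and the desired temperature to be twice continuously differentiable in time. An explicit boundary integral $\Lambda(t)$ is shown to act as a Legendre coefficient of half order. Every locally optimal control is continuous where $\Lambda>0$, and it is bang-bang with locally finitely many switches where $\Lambda<0$. If $\Lambda$ does not vanish at the interior zeros of the switching function, and if this function is nondegenerate at both end times, quadratic growth is characterized by a second-order condition without gap. Singular arcs and switches may occur together, and no arc structure is presupposed.

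**Keywords:** Multiphase steel; Optimal control; Second-order conditions; Singular arcs; Bang-bang controls

## 1 Introduction

This paper deals with the cooling of hot-rolled dual phase steel on the run out table. Water jets cool the strip, part of the austenite turns into ferrite, and the transformation releases latent heat. The amount of water is to be chosen such that a prescribed temperature history and a prescribed final ferrite fraction are met as closely as possible.

Hömberg, Krumbiegel and Togobytska [17] modelled this task as a control problem in which the heat transfer coefficient $u(t)$ is the control. Their main result [17, Theorem 5] gives quadratic growth in $L^2$, within an $L^\infty$-neighborhood of a stationary control. It requires the second derivative of the cost to be coercive in $L^2$ on the feasible directions that vanish on a strongly active set. This hypothesis rests on the Tikhonov term. Without that term it fails at every nonconstant stationary control (Remark 2).

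Second-order conditions in the presence of a Tikhonov term are well understood. Casas and Tröltzsch [9, 10] closed the gap to the necessary conditions and treated strong local minima. Casas and Mateos [8] obtained no-gap conditions for the control of a Robin coefficient in a semilinear parabolic equation. Without Tikhonov term, sufficient conditions on enlarged cones were given for additive controls by Casas [5], Casas and Mateos [7], and Casas and Jork [6]. Casas, Wachsmuth and Wachsmuth [11] and Christof and Wachsmuth [13] studied bang-bang controls. They assume a level set condition and need a second derivative that extends to measures. The closest work is that of Aronna, Bonnans and Kröner [3] on time-dependent bilinear controls acting in the domain. They assume finitely many arcs and use the Goh transform, and their sufficient conditions are stated on a larger cone than their necessary ones. Christof [12] showed that optimal boundary controls of the heat equation can switch infinitely often.

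These results do not cover the cooling problem without Tikhonov term. Its second derivative has a kernel that behaves like $\Lambda(t)|t-s|^{-1/2}$, where

$$\Lambda(t)=\int_{\partial\Omega}\beta^2\,\bar p\,(\bar\theta-\theta_w)\,d\sigma .$$

Here $\beta$ is the spray profile, $\bar\theta-\theta_w$ is the difference between strip and coolant temperature, and $\bar p$ is the adjoint temperature. Where $\Lambda\neq0$, this form is infinite on Dirac measures and is not bounded by the norm used in the Goh transform.

We show that the sign of $\Lambda$ determines the structure of every local minimizer (Theorem 1). We then characterize quadratic growth by the positivity of one quadratic form (Theorem 3). Its variables are the shifts of the switching times and a critical direction in $H^{-1/4}$, and the same form is nonnegative at local minimizers (Theorem 2). The growth holds for all controls whose temperature is close to $\bar\theta$ in $L^2$. These theorems need the time regularity (A5) of the data. Theorems 2 and 3 also need the pointwise nondegeneracy condition (R). For a positive Tikhonov parameter we strengthen [17, Theorem 5] under its own assumptions (Theorem 4). That part follows the method of [9, 10].

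Several ideas are taken from elsewhere. The reduction to switching times is classical for ordinary differential equations [1], and changes of the time variable were applied to parabolic problems in [15]. Mazari and Privat [18] derived bang-bang properties of Robin coefficients in elliptic problems from the high-frequency behavior of the second derivative. Negative fractional norms of scalar controls appear in the controllability results of Beauchard and Marbach [4]. Our bound on the number of switches adapts an argument of Cinti, Serra and Valdinoci [14] for nonlocal minimal surfaces. Lemma 7 is a variant of Mignot's polyhedricity argument [19].

In Sect. 2 we analyze the control problem and prove the optimality conditions. Section 3 contains examples, and Sect. 4 concludes the paper.

## 2 The optimal control problem

### 2.1 Problem formulation and assumptions

Let $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega$ and $\Sigma=\Gamma\times(0,T)$. We scale time and data such that the coefficients of the heat operator equal one. The spray profile $\beta$ is extended by zero from the cooled part $\Gamma_1$ to $\Gamma$. With the temperature $\theta$ and the ferrite fraction $f$, problem (P) is to minimize

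$$J=\frac{\alpha_1}{2}\int_\Omega(f(x,T)-f_d)^2dx+\frac{\alpha_2}{2}\iint_Q(\theta-\theta_d)^2dx\,dt+\int_0^T\Big(\alpha_0u+\frac{\alpha_3}{2}u^2\Big)dt \tag{1}$$

subject to

$$\begin{aligned}&f_t=G(\theta,f),\qquad \theta_t-\Delta\theta=Lf_t&&\text{in }Q,\\&\partial_\nu\theta+u(t)\beta(x)(\theta-\theta_w)=0&&\text{on }\Sigma,\\&\theta(0)=\theta_0,\qquad f(0)=0&&\text{in }\Omega,\end{aligned}\tag{2}$$

and $u\in U_{\rm ad}=\{u\in L^\infty(0,T):u_a\le u\le u_b\}$. Here $0\le u_a<u_b$, the constants $\alpha_1,\alpha_2,\alpha_3,L$ are nonnegative, and $\alpha_0\in\mathbb R$. The problem of [17] has $\alpha_0=0$ and $\alpha_3>0$. A positive $\alpha_0$ is a price for the coolant.

**Assumptions**

- (A1) $\Omega\subset\mathbb R^N$, $N\le3$, is a bounded Lipschitz domain.
- (A2) $G\in C^2(\mathbb R^2)$ is bounded.
- (A3) $0\le\beta\in L^\infty(\Gamma)$, $\theta_w\in L^\infty(\Sigma)$, $\theta_0\in C(\bar\Omega)$ and $\theta_d\in L^\infty(Q)$.
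- (A4) $f_d\in L^\infty(\Omega)$.
- (A5) $\theta_w$ does not depend on $t$, and $\theta_d\in C^2([0,T];L^2(\Omega))$.

*Remark 1* Assumptions (A1)–(A4) follow from those of [17]. Assumption (A5) is additional. It holds for the constant temperatures used in the computations of [17].

Until Sect. 2.5 we assume (A1)–(A5) and $\alpha_3=0$, and $j(u)$ denotes the reduced cost. Local minimizers are understood in $L^1(0,T)$, which on $U_{\rm ad}$ is equivalent to $L^2(0,T)$. Controls are extended by zero to $\mathbb R$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for Lebesgue norms, $(\cdot,\cdot)_\Gamma$ for the inner product of $L^2(\Gamma)$, and

$$\|h\|_*^2=\int_{\mathbb R}|1+i\omega|^{-1/2}|\hat h(\omega)|^2d\omega$$

for the squared norm of $H^{-1/4}(\mathbb R)$.

### 2.2 Analysis of the state system

As in [17, Theorems 1 and 4], every $u\in U_{\rm ad}$ has a unique state $y_u=(\theta_u,f_u)$ and a unique adjoint state $P_u=(p_u,q_u)$. The latter solves

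$$\begin{aligned}&-p_t-\Delta p=G_\theta(y_u)(q+Lp)+\alpha_2(\theta_u-\theta_d),\qquad -q_t=G_f(y_u)(q+Lp),\\&\partial_\nu p+u\beta p=0,\qquad p(T)=0,\qquad q(T)=\alpha_1(f_u(T)-f_d).\end{aligned}\tag{3}$$

We have $\theta_u,p_u\in W(0,T)\cap C(\bar Q)$ and $f_u,q_u\in W^{1,\infty}(0,T;L^\infty(\Omega))$, where $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. On $\Gamma$ we put $a_u=\beta p_u$ and $b_u=\beta(\theta_u-\theta_w)$. The switching function and the Legendre coefficient are

$$\Phi_u(t)=\alpha_0-(p_u(t),b_u(t))_\Gamma,\qquad \Lambda_u(t)=(a_u(t),b_u(t))_\Gamma .$$

For a fixed control $\bar u$ we write $\bar y,\bar P,a,b,\Phi,\Lambda$.

The kernel $\mathcal K$ of the Neumann heat semigroup $e^{t\Delta}$ is continuous up to the boundary and satisfies

$$|\mathcal K(t,x,x')|+t|\partial_t\mathcal K(t,x,x')|\le Ct^{-N/2}e^{-c|x-x'|^2/t},\qquad 0<t\le T,$$

see [20] and [21, Chap. 6]. Let $E(t)g=\int_\Gamma\mathcal K(t,\cdot,\sigma)g(\sigma)\,d\sigma$ for $t>0$, and let $E(t)=0$ for $t\le0$. Integration of the kernel bound gives

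$$\|E(t)\|+t\|E'(t)\|\le Ct^{-1/2},\qquad \|E(t)g\|_{L^2(\Omega)}\le Ct^{-1/4}\|g\|_\infty,\qquad\|E(t)g\|_{L^1(\Omega)}\le C\|g\|_\infty. \tag{4}$$

The first bound holds from $L^\infty(\Gamma)$ to $C(\bar\Omega)$ and, by Schur's test, on $L^2(\Gamma)$. A Neumann datum $g$ enters Duhamel's formula through the time convolution $E*g$.

**Lemma 1** *The following holds with constants independent of $u,u+w\in U_{\rm ad}$.*

(a) *$y_u$ and $P_u$ are bounded in $L^\infty(Q)^2$, and $\|p_u(t)\|_\infty\le C(T-t)$. For every $\varepsilon>0$, $\theta_u$ and $p_u$ are bounded in $C^{1/2}([\varepsilon,T];C(\bar\Omega))$.*

(b) *The difference $\vartheta=\theta_{u+w}-\theta_u$ satisfies $\|(\vartheta+E*(wb_u))(t)\|_\infty\le C\int_0^t|w|\,ds$, and*

$$\|\vartheta\|_{L^2(Q)}\le C\|w\|_1,\qquad\|\vartheta\|_{L^1(Q)}\le C\int_0^T(T-t)|w|\,dt,\qquad\|\vartheta\|_\infty\le C\|w\|_{L^4}.$$

(c) *If $u_k\rightharpoonup^*u$ in $U_{\rm ad}$, then $y_{u_k}\to y_u$, $P_{u_k}\to P_u$ and $(\Phi_{u_k}-\Phi_u)/(T-t)\to0$ uniformly.*

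*Proof* Let $\mathcal I\rho(t)=\int_0^t(t-s)^{-1/2}\rho(s)\,ds$. Since $\mathcal I^2\rho=\pi\int_0^t\rho$, iteration shows that $0\le\rho\le g+C\mathcal I\rho$ implies $\rho\le g+C'\mathcal Ig$. We apply this Gronwall inequality to Duhamel's formula for $\theta_u$ and, backwards in time, for $p_u$. Together with the ordinary differential equations, this gives the pointwise bounds in (a). By (4),

$$\int_0^T\|E(t-s)-E(\tau-s)\|\,ds\le C|t-\tau|^{1/2}.$$

The other terms in Duhamel's formula are Hölder continuous on $[\varepsilon,T]$ with every exponent below one. This proves (a).

For (b) we use

$$\vartheta=-E*(wb_u)+L\int_0^te^{(t-s)\Delta}\big(G(y_{u+w})-G(y_u)\big)ds-E*\big((u+w)\beta\vartheta\big). \tag{5}$$

It implies that $\rho(t)=\|y_{u+w}(t)-y_u(t)\|_\infty$ satisfies $\rho\le C\mathcal I|w|$. The last two terms in (5) are therefore bounded by $C\mathcal I\rho\le C\int_0^t|w|$. The three estimates now follow from (4).

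For (c), take $w=u_k-u$ in (5). The first term tends to zero uniformly. Indeed, the part $t-s<\varepsilon$ of the convolution is $O(\sqrt\varepsilon)$, and on the remaining part $E(t-s)b_u(s)$ is uniformly continuous in $C(\bar\Omega)$. Gronwall's inequality gives $y_{u_k}\to y_u$, and the same argument applies to $P_{u_k}$. By (a), Duhamel's formula also yields

$$\|p_{u_k}(t)-p_u(t)\|_\infty\le o(1)(T-t)+C(T-t)^{3/2}.$$

Together with the uniform convergence and with $\|p_u(t)\|_\infty\le C(T-t)$, this proves the last assertion. □

Next, we determine the leading singularity of $E$ on the boundary.

**Lemma 2** *Let $g_1,g_2\in L^2(\Gamma)$, let $\varkappa(t)=(g_1,E(t)g_2)_\Gamma$, and let $\tilde\varkappa$ be its Laplace transform. Then*

$$\lim_{t\downarrow0}\sqrt{\pi t}\,\varkappa(t)=\lim_{|\omega|\to\infty}(1+i\omega)^{1/2}\,\tilde\varkappa(1+i\omega)=(g_1,g_2)_\Gamma .$$

*Proof* By polarization we may take $g_1=g_2=g$. In terms of the Neumann eigenpairs $(\mu_l,e_l)$,

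$$\varkappa(t)=\sum_le^{-\mu_lt}(g,e_l)_\Gamma^2,\qquad\tilde\varkappa(s)=\sum_l\frac{(g,e_l)_\Gamma^2}{s+\mu_l}.$$

Put $[z]_\lambda^2=\|\nabla z\|_{L^2(\Omega)}^2+\lambda^2\|z\|_{L^2(\Omega)}^2$. Then $\tilde\varkappa(\lambda^2)^{1/2}=\sup\{(g,z)_\Gamma:[z]_\lambda\le1\}$, and the trace inequality reads

$$\lambda\|z\|_{L^2(\Gamma)}^2\le C[z]_\lambda^2,\qquad\lambda\ge1. \tag{6}$$

We claim that $\lambda\tilde\varkappa(\lambda^2)\to\|g\|_{L^2(\Gamma)}^2$ as $\lambda\to\infty$. By (6), it suffices to consider $g\in C^\infty(\bar\Omega)$.

Let $d$ be the distance to $\Gamma$ in $\Omega$. For Lipschitz domains, $|\{d<\varepsilon\}|/\varepsilon\to|\Gamma|$, see [2]. Hence the mass of the measures $2\lambda e^{-2\lambda d}dx$ tends to $|\Gamma|$. Each weak limit dominates the surface measure, as the divergence theorem for $\phi Ye^{-2\lambda d}$ shows, with smooth $\phi\ge0$ and smooth vector fields $|Y|\le1$. So these measures converge weakly to the surface measure.

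For $z=ge^{-\lambda d}$ we obtain $[z]_\lambda^2=\lambda(\|g\|^2_{L^2(\Gamma)}+o(1))$, which gives the lower bound in the claim. For arbitrary $z$ and $Y$ as above,

$$(gY\cdot\nu,z)_\Gamma=\int_\Omega\operatorname{div}(gYe^{-\lambda d}z)\,dx\le\Big(\int_\Omega\big(g^2+(|g|+C_Y/\lambda)^2\big)e^{-2\lambda d}dx\Big)^{1/2}[z]_\lambda .$$

The first factor is $\lambda^{-1/2}(\|g\|_{L^2(\Gamma)}+o(1))$. Letting $Y\to\nu$ in $L^2(\Gamma)$ and using (6), we obtain the upper bound.

Since $\varkappa$ is monotone, Karamata's theorem [16, Sect. XIII.5] turns $\tilde\varkappa(s)\sim Cs^{-1/2}$ as $s\to\infty$ into $\varkappa(t)\sim C(\pi t)^{-1/2}$ as $t\downarrow0$. The functions $s\mapsto\lambda\tilde\varkappa(\lambda^2s)$ are locally uniformly bounded on $\mathbb C\setminus(-\infty,0]$ and converge for $s>0$. Vitali's theorem gives the second limit. □

We introduce

$$K_u(t,s)=(a_u(t),E(t-s)b_u(s))_\Gamma,\qquad B_u(w)=\iint_{s<t}K_u(t,s)w(t)w(s)\,ds\,dt,$$

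and write $K,B$ for $u=\bar u$. Lemmas 1 and 2 and the bound (4) imply

$$\sqrt{\pi\tau}\,(a_u(t),E(\tau)b_u(s))_\Gamma\to\Lambda(t_0)\qquad\text{as }u\rightharpoonup^*\bar u,\quad t,s\to t_0,\quad\tau\downarrow0. \tag{7}$$

**Lemma 3** *Let $[\tau-2r,\tau+2r]\subset[0,T]$. Suppose that $u\in U_{\rm ad}$ equals a constant $u_l$ on $(\tau-r,\tau)$ and a constant $u_r$ on $(\tau,\tau+r)$. Then, for $|t-\tau|\le r$,*

$$\Phi_u(t)-\Phi_u(\tau)=(u_r-u_l)\operatorname{sgn}(t-\tau)\int_0^{|t-\tau|}(a_u(\tau),E(s)b_u(\tau))_\Gamma\,ds+O(|t-\tau|^{3/4}),$$

*with a constant depending only on $r$ and the data.*

*Proof* Write $u(s)b_u(s)=u_lb_u(\tau)+(u_r-u_l)1_{\{s>\tau\}}b_u(\tau)+g(s)$. By Lemma 1(a), $\|g(s)\|_\infty\le C|s-\tau|^{1/2}$ on $(0,T)$. Put $\varepsilon=|t-\tau|$. By (4), the increment of $E*g$ between $\tau$ and $t$ is at most

$$C\varepsilon+C\int_{2\varepsilon<|s-\tau|<T}\varepsilon|s-\tau|^{-1}ds\le C\varepsilon^{3/4}.$$

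The constant datum $u_lb_u(\tau)$, the distributed source and the initial value also contribute $O(\varepsilon^{3/4})$. Hence

$$\theta_u(t)-\theta_u(\tau)=-(u_r-u_l)\int_0^{(t-\tau)^+}E(s)b_u(\tau)\,ds+O(\varepsilon^{3/4})$$

in $C(\bar\Omega)$. After a reversal of time, the same argument gives

$$p_u(t)-p_u(\tau)=(u_r-u_l)\int_0^{(\tau-t)^+}E(s)a_u(\tau)\,ds+O(\varepsilon^{3/4}).$$

We insert both formulas into $\Phi_u$. The product of the increments is $O(\varepsilon)$, and $E(s)$ is symmetric on $L^2(\Gamma)$. □

Let $V$ be a finite, possibly empty, union of open intervals with $\bar V\subset(0,T)$. Let $X$ be the closure of $L^2(V)$ in $H^{-1/4}(\mathbb R)$. We need a simple multiplier property. If $g$ is Hölder continuous with exponent $\gamma$ and values in $L^2(\Gamma)$, then $z\mapsto(g,z)_\Gamma$ is bounded from $H^\sigma(L^2(\Gamma))$ to $H^\sigma$ on compact time intervals for $0<\sigma<\gamma$. This is seen from the Slobodeckij seminorm. By duality,

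$$\|hg\|_{H^{-1/4}(\mathbb R;L^2(\Gamma))}\le C\|g\|_{C^{1/3}}\|h\|_*,\qquad h\in X, \tag{8}$$

where the Hölder norm is taken on a neighborhood of $\bar V$.

**Lemma 4**

(a) *The map $h\mapsto z_h^0=-E*(hb)$ is bounded from $X$ to $L^2(0,T;H^1(\Omega))\cap H^{1/2}(0,T;L^2(\Omega))$, and its trace is bounded in $H^{1/4}(0,T;L^2(\Gamma))$. The form $B$ is bounded on $X$.*

(b) *If $z_t-\Delta z=g_1$, $\partial_\nu z=g_2$ and $z(0)=0$, then $\|z\|_{H^{1/2}(0,T;L^2(\Gamma))}\le C(\|g_1\|_{L^2(Q)}+\|g_2\|_{L^2(\Sigma)})$.*

(c) *If $\Lambda>0$ on $\bar V$, there is $c>0$ such that $B(h_k)\ge c\|h_k\|_*^2+o(1)$ whenever $h_k\rightharpoonup0$ in $X$.*

*Proof* Extend the data in (b) by zero. Let $\hat z,\hat g_1,\hat g_2$ be the Fourier transforms in time of $e^{-t}z,e^{-t}g_1,e^{-t}g_2$, and put $\lambda=|1+i\omega|^{1/2}$. Testing the transformed equation with $\hat z$ and using (6), we find

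$$\lambda^{1/2}\|\hat z\|_{L^2(\Gamma)}\le C[\hat z]_\lambda\le C\big(\lambda^{-1}\|\hat g_1\|_{L^2(\Omega)}+\lambda^{-1/2}\|\hat g_2\|_{L^2(\Gamma)}\big).$$

Plancherel's theorem gives (b). Together with (8), it also gives (a), since $B(h)=-\int h\,(a,z_h^0)_\Gamma\,dt$. The bound for $B$ is proportional to $\|a\|_{C^{1/3}}\|b\|_{C^{1/3}}$.

For (c), we approximate $e^ta(t)$ and $e^{-t}b(t)$ near $\bar V$ by finite sums $\sum_la_l(t)g_l$ and $\sum_lb_l(t)g_l$. Here $a_l,b_l\in C_c^\infty(\mathbb R)$, and the $g_l$ are orthonormal in $L^2(\Gamma)$. Finite rank projections followed by mollification give approximations that converge uniformly with bounded $C^{1/2}$-norms, and hence in $C^{1/3}$. So the form changes by an arbitrarily small multiple of $\|h\|_*^2$. We may also assume that $\sum_la_lb_l=c_0+\rho^2$ near $\bar V$, where $c_0=\frac12\min_{\bar V}\Lambda$ and $\rho\in C_c^\infty(\mathbb R)$.

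By Lemma 2, convolution with $e^{-t}(g_l,E(t)g_m)_\Gamma$ has the symbol $\delta_{lm}(1+i\omega)^{-1/2}+o(|\omega|^{-1/2})$. The Fourier transforms of $a_lh_k$ and $b_lh_k$ tend to zero locally uniformly. With $M=(1+\partial_t)^{-1/2}$, the approximating form therefore equals $\sum_l\langle a_lh_k,Mb_lh_k\rangle+o(1)$.

Commutators of $M$ with smooth functions have order $-3/2$ and contribute $o(1)$ by Rellich's theorem. Thus the form equals

$$c_0\langle h_k,Mh_k\rangle+\langle\rho h_k,M\rho h_k\rangle+o(1).$$

Since $\operatorname{Re}(1+i\omega)^{-1/2}\ge2^{-1/2}|1+i\omega|^{-1/2}$, assertion (c) follows. □

### 2.3 Expansions of the cost functional

We write (2) as $y_t=F(y,u)$, where

$$\langle P,F(y,u)\rangle=-\int_\Omega\nabla p\cdot\nabla\theta\,dx-u\,(\beta(\theta-\theta_w),p)_\Gamma+\int_\Omega(q+Lp)G(y)\,dx,$$

and define the Hamiltonian

$$\mathcal H(t,y,u,P)=\frac{\alpha_2}2\|\theta-\theta_d(t)\|_{L^2(\Omega)}^2+\alpha_0u+\langle P,F(y,u)\rangle .$$

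Omitted arguments are $(t,\bar y(t),\bar u(t),\bar P(t))$, and $\mathcal H_t$ is the partial derivative in the first argument. Then $-\bar P_t=\mathcal H_y$ and $\Phi=\mathcal H_u$.

Let $\psi\in C_c^\infty(0,T)$ with $|\psi'|<1$, let $\phi=\mathrm{id}+\psi$, and let $u\in U_{\rm ad}$. The function $\tilde y=y_{u\circ\phi^{-1}}\circ\phi$ solves $\tilde y_t=(1+\psi')F(\tilde y,u)$. Put $(\vartheta,\varphi)=\tilde y-\bar y$. We substitute $\phi$ in the cost and integrate $\frac{d}{dt}\langle\bar P,\tilde y-\bar y\rangle$ over $(0,T)$. This gives the exact identity

$$j(u\circ\phi^{-1})-j(\bar u)=\frac{\alpha_1}2\|\varphi(T)\|_{L^2(\Omega)}^2+\int_0^T\big[(1+\psi')\mathcal H(t+\psi,\tilde y,u,\bar P)-\mathcal H-\mathcal H_y(\tilde y-\bar y)\big]dt. \tag{9}$$

**Lemma 5** *Let $u,u+w\in U_{\rm ad}$ and $\vartheta=\theta_{u+w}-\theta_u$. With constants independent of $u$ and $w$,*

$$j(u+w)-j(u)=\int_0^T\Phi_uw\,dt-\int_0^Tw\,(a_u,\vartheta)_\Gamma\,dt+O(\|\vartheta\|_{L^2(Q)}^2), \tag{10}$$

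$$\Big|j(u+w)-j(u)-\int_0^T\Phi_uw\,dt-B_u(w)\Big|\le C_0\|w\|_1^2. \tag{11}$$

*Proof* Use (9) with $\psi=0$ and base point $u$. The rate law gives $\sup_t\|\varphi(t)\|_{L^2(\Omega)}\le C\|\vartheta\|_{L^2(Q)}$, so that (10) follows from Taylor's formula for $G$. Lemma 1(b) then yields (11). □

In particular, every local minimizer $\bar u$ is *stationary*, that is,

$$\Phi\ge0\ \text{ a.e. where }\bar u<u_b,\qquad\Phi\le0\ \text{ a.e. where }\bar u>u_a. \tag{12}$$

Estimate (11) is not precise enough at a switching time. If a switch is moved by $\eta$, the terms $\int\Phi w$ and $B(w)$ are of order $|\eta|^{3/2}$, and their leading parts cancel. The error in (11) is of order $\eta^2$, which is the order of the growth that we want to detect. We therefore move switches by deforming time.

Fix $\psi_1,\dots,\psi_n\in C_c^\infty((0,T)\setminus\bar V)$, and put $\psi=\sum_i\eta_i\psi_i$ for $\eta\in\mathbb R^n$. For small $\eta$ and for $v\in L^\infty(V)$ with $\bar u+v\in U_{\rm ad}$, let

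$$u[v,\eta]=(\bar u+v)\circ(\mathrm{id}+\psi)^{-1}.$$

For $h\in L^2(V)$, let $\xi=(z,\zeta)$ solve the linearized system

$$\xi_t=F_y\xi+hF_u+\psi'\bar y_t,\qquad\xi(0)=0, \tag{13}$$

and define

$$\mathcal Q(h,\eta)=\alpha_1\|\zeta(T)\|_{L^2(\Omega)}^2+\int_0^T\big[\mathcal H_{yy}\xi^2-2h(a,z)_\Gamma+2\psi'(\mathcal H_y\xi+\psi\mathcal H_t)+2\psi\mathcal H_{ty}\xi+\psi^2\mathcal H_{tt}\big]dt. \tag{14}$$

Here $\mathcal H_{yy}\xi^2=\int_\Omega(\alpha_2z^2+(\bar q+L\bar p)G''(\bar y)\xi^2)\,dx$. Thus $\mathcal Q(h,0)$ is the usual second derivative $j''(\bar u)h^2$.

**Lemma 6** *The form $\mathcal Q$ extends continuously to $X\times\mathbb R^n$, and $\mathcal Q(h,\eta)-2B(h)$ is weakly sequentially continuous. Let $s_k\downarrow0$, let $\bar u+v_k\in U_{\rm ad}$ with $v_k\in L^\infty(V)$, and suppose that $h_k=v_k/s_k\rightharpoonup h$ in $X$ and $\eta^k/s_k\to\eta$. Then*

$$j(u[v_k,\eta^k])-j(\bar u)=\int_0^T\Phi v_k\,dt+\ell\cdot\eta^k+s_k^2\Big(\tfrac12\mathcal Q(h,\eta)+B(h_k-h)+o(1)\Big), \tag{15}$$

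*where $\ell_i=\int_0^T(\psi_i'\mathcal H+\psi_i\mathcal H_t)\,dt$.*

*Proof* Let $\psi^k$ and $\tilde y_k$ correspond to $u[v_k,\eta^k]$, and put $\xi_k=(\vartheta_k,\varphi_k)=\tilde y_k-\bar y$. We have $v_k\rightharpoonup^*0$, so that $\|\xi_k\|_\infty\to0$ by Lemma 1(c). Since $v_k$ and $\psi^k$ have disjoint supports,

$$\partial_t\xi_k=(1+(\psi^k)')\big[F(\tilde y_k,\bar u+v_k)-F(\bar y,\bar u+v_k)\big]+v_kF_u+(\psi^k)'\bar y_t .$$

Subtracting $(z^0_{v_k},0)$ removes the datum $v_kF_u$. By Lemma 4(a) and the usual energy estimate, the difference is $O(s_k)$ in $W(0,T)\times H^1(0,T;L^2(\Omega))$.

Hence a subsequence of $\vartheta_k/s_k$ converges weakly in $L^2(0,T;H^1(\Omega))$, and strongly in $L^2(Q)$ and $L^2(\Sigma)$. By the rate law, $\varphi_k/s_k$ converges in $C([0,T];L^2(\Omega))$. Moreover, $v_k\beta\vartheta_k/s_k\rightharpoonup0$ in $L^2(\Sigma)$. The limit $\xi$ therefore solves (13), in the sense that $\xi-(z_h^0,0)$ is the energy solution of the equation obtained by the same subtraction. This solution is unique, and so the whole sequence converges.

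Choose a smooth function $\chi(t)$ that equals one near $\bar V$ and vanishes on the supports of the $\psi_i$. Then $\chi\vartheta_k-z^0_{v_k}$ solves the problem of Lemma 4(b) with

$$g_1=\chi'\vartheta_k+\chi L(G(\tilde y_k)-G(\bar y)),\qquad g_2=-\chi(\bar u+v_k)\beta\vartheta_k .$$

Both data are $O(s_k)$ in $L^2$. Thus $(a,\vartheta_k-z^0_{v_k})_\Gamma/s_k$ is bounded in $H^{1/3}$ near $\bar V$, and it converges strongly in $H^{1/4}$ there. Consequently,

$$\begin{aligned}-s_k^{-2}\int_0^Tv_k(a,\vartheta_k)_\Gamma\,dt&=B(h_k)-\langle h,(a,z-z_h^0)_\Gamma\rangle+o(1)\\&=-\langle h,(a,z)_\Gamma\rangle+B(h_k-h)+o(1).\end{aligned} \tag{16}$$

The same estimates for the linear system (13) prove the assertions on $\mathcal Q$.

Finally, we expand the integrand of (9). Its part containing $v_k$ is exactly $v_k(\Phi-(a,\vartheta_k)_\Gamma)$. We expand the remaining part to second order in $(\psi^k,\xi_k)$. By (A2), (A5) and $\|\xi_k\|_\infty\to0$, the error is $o(|\eta^k|^2+\|\xi_k\|_{L^2(Q)}^2)=o(s_k^2)$. The term with $\mathcal H_y$ is linear and continuous on $L^2(0,T;H^1(\Omega))\times L^2(Q)$. All other terms converge by strong convergence. Together with (16), this gives (15). □

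### 2.4 Structure and optimality conditions of optimal solutions

**Theorem 1** (Structure of optimal controls) *Let* (A1)–(A5) *hold, let $\alpha_3=0$, and let $\bar u$ be a local minimizer of* (P).

(a) *On the open set $\{t\in(0,T):\Lambda(t)>0\}$, the control $\bar u$ belongs to $H^{3/4}_{\rm loc}$. In particular, it is continuous there.*

(b) *On the open set $\{t\in(0,T):\Lambda(t)<0\}$, it takes only the values $u_a$ and $u_b$. Its switching times have no accumulation point in this set, and they are exactly the zeros of $\Phi$ in it.*

*Proof* Let $\psi\in C_c^\infty(0,T)$, and put $v_\varepsilon=\bar u\circ(\mathrm{id}+\varepsilon\psi)^{-1}-\bar u$. As $\varepsilon\to0$, we have $\|v_\varepsilon\|_1\to0$, $\int v_\varepsilon=O(\varepsilon)$, and $v_\varepsilon/\varepsilon\to-\psi\bar u'$ in the sense of distributions. We apply Lemma 6 with $V=\emptyset$ and $n=1$. Since both signs of $\varepsilon$ are allowed, $\ell=0$. Hence

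$$j(\bar u+v_\varepsilon)-j(\bar u)\le C_\psi\varepsilon^2. \tag{17}$$

(a) Let $\psi$ be supported in an interval $V$ with $\Lambda>0$ on $\bar V\subset(0,T)$. Suppose that $s_k=\|v_{\varepsilon_k}\|_*$ satisfies $s_k/\varepsilon_k\to\infty$ for a sequence $\varepsilon_k\downarrow0$. Then $h_k=v_{\varepsilon_k}/s_k$ has norm one and tends weakly to zero. Lemma 6 with $n=0$, Lemma 4(c) and (12) give

$$j(\bar u+v_{\varepsilon_k})-j(\bar u)\ge s_k^2(c+o(1)),$$

which contradicts (17). So $v_\varepsilon/\varepsilon$ is bounded in $H^{-1/4}$. It follows that $(\psi\bar u)'\in H^{-1/4}$, that is, $\psi\bar u\in H^{3/4}$.

(b) Let $\Lambda(t_0)<0$ and $\kappa=8C_0+4$. By (7), there is an interval $I$ around $t_0$ such that $K(t,s)\le-\kappa$ for $s<t$ in $I$.

Suppose that $u_a+\varepsilon\le\bar u\le u_b-\varepsilon$ on a subset of $I$ of positive measure. Let $w$ be a small positive multiple of its indicator function. Then $\Phi w=0$, and (11) gives $j(\bar u+w)<j(\bar u)$. Hence $\bar u$ takes only the values $u_a,u_b$ on $I$.

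Now let $\psi\in C_c^\infty(I)$, and write $v=v_\varepsilon=v^+-v^-$. The controls $\bar u+v^+$ and $\bar u-v^-$ are admissible and close to $\bar u$. We apply (11) to $v^+$, $-v^-$ and $v$. The linear terms cancel in the following combination, and (17) gives

$$-C_\psi\varepsilon^2\le j(\bar u+v^+)+j(\bar u-v^-)-j(\bar u+v)-j(\bar u)\le-\kappa\|v^+\|_1\|v^-\|_1+2C_0\|v\|_1^2 .$$

Since $4\|v^+\|_1\|v^-\|_1=\|v\|_1^2-(\int v)^2$, we conclude that $\|v_\varepsilon\|_1\le C|\varepsilon|$. Thus $\psi\bar u'$ is a finite measure. A two-valued function of bounded variation has finitely many jumps.

By (12), $\Phi$ vanishes at each switching time. Suppose that $\Phi(t_0)=0$ and that $\bar u$ is constant near $t_0$. Lemma 3 gives $\Phi(t)=O(|t-t_0|^{3/4})$. We replace $\bar u$ by the other bound on $(t_0,t_0+\varepsilon)$. By (7) and (11), the cost changes by at most $C\varepsilon^{7/4}-c\varepsilon^{3/2}$. This is negative for small $\varepsilon$, a contradiction. □

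From now on, $\bar u$ is a stationary control and $Z=\{t\in(0,T):\Phi(t)=0\}$. We impose the nondegeneracy condition

$$\Lambda\ne0\text{ on }Z,\qquad\Phi(0)\ne0,\qquad\liminf_{t\uparrow T}\frac{|\Phi(t)|}{T-t}>0. \tag{R}$$

The last requirement holds automatically if $\alpha_0\neq0$, since $\Phi(T)=\alpha_0$.

Under (R), the sets $Z_\pm=\{t\in Z:\pm\Lambda(t)>0\}$ are compact. We fix $V\supset Z_+$ as above with $\Lambda>0$ on $\bar V$. Let $\mathcal T$ be the closure in $H^{-1/4}(\mathbb R)$ of the convex cone $\{\sigma(u-\bar u):\sigma\ge0,\ u\in U_{\rm ad}\}$. The critical cone is

$$\mathcal C=\{h\in\mathcal T:\operatorname{supp}h\subset Z_+\}\subset X .$$

Every $h\in\mathcal C$ satisfies $\langle\Phi,h\rangle=0$. Indeed, the functions $(|\Phi|-\varepsilon)^+\operatorname{sgn}\Phi$ vanish near $Z$ and converge to $\Phi$ in $C^{1/3}$ near $\bar V$.

The condition on $Z_-$ that enters our results is

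$$Z_-=\{t_1,\dots,t_n\}\text{ is finite, possibly empty, and }\Phi\text{ changes sign at each }t_i. \tag{S}$$

If (S) holds, we fix disjoint intervals $(t_i-2r_0,t_i+2r_0)\subset(0,T)\setminus\bar V$. On each of them, $\bar u$ is a step function with jump $\sigma_iD$ at $t_i$, where $\sigma_i=\pm1$ and $D=u_b-u_a$. We choose $\psi_i$ supported in this interval with $\psi_i(t_i)=1$. Then $u[v,\eta]$ is the control $\bar u+v$ with its switches moved to $t_i+\eta_i$. Since $\Phi(t_i)=0$, estimate (11) gives $j(u[0,\eta])-j(\bar u)=O(|\eta|^{3/2})$. Hence $\ell=0$ in (15).

The set $Z_+$ can be an irregular compact set. The next lemma shows that the control bounds nevertheless produce no curvature term.

**Lemma 7** *Let* (R) *hold, let $\bar u$ be continuous on $V$, and let $h\in\mathcal C$. Then there are $s_k\downarrow0$ and $v_k\in L^\infty(V)$ such that $\bar u+v_k\in U_{\rm ad}$ and*

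$$\|v_k\|_\infty\to0,\qquad v_k/s_k\to h\text{ in }X,\qquad\int_0^T\Phi v_k\,dt=o(s_k^2).$$

*Proof* It suffices to find admissible perturbations $v_s\in L^\infty(V)$ with $v_s/s\to h$ and $\int\Phi v_s=o(s^2)$ as $s\downarrow0$. We then take $v_k=v_{s}/k$ and $s_k=s/k$, with $s=s(k)$ sufficiently small.

The set of directions that admit such a family is a convex cone, and $\mathcal C$ is invariant under multiplication by smooth cutoff functions. By a partition of unity, we may assume that $\operatorname{supp}h$ lies in an open interval $I\subset V$ on which $\bar u\le u_b-\kappa$ for some $\kappa>0$. The case $\bar u\ge u_a+\kappa$ is symmetric. On $I$ we have $\Phi\ge0$, and $\Phi=0$ where $\bar u>u_a$. The definition of $\mathcal T$, applied after multiplication by a cutoff function, shows that

$$\langle g,h\rangle\ge0\quad\text{if }g\in H^{1/4}(I),\quad g\ge0,\quad g=0\text{ a.e. where }\bar u>u_a. \tag{18}$$

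Let $v_s$ minimize $\frac12\|v/s-h\|_*^2+s^{-2}\int\Phi v$ among all $v\in L^\infty(I)$ with $\bar u+v\in U_{\rm ad}$. Let $\rho_s\in H^{1/4}(\mathbb R)$ be the Riesz representative of $v_s/s-h$. Comparison with $v=0$ gives $\|\rho_s\|_{H^{1/4}}\le\|h\|_*$. The variational inequality for $v_s$ reads

$$\|v_s/s-h\|_*^2+s^{-2}\int\Phi v_s\,dt\le-\langle\rho_s,h\rangle+s^{-1}\int(\rho_s+\Phi/s)\,v\,dt. \tag{19}$$

Both terms on the left are nonnegative. Taking $v=0$, we see that it remains to prove $\langle\rho,h\rangle\ge0$ for every weak limit $\rho$ of a sequence $\rho_s$, $s\downarrow0$.

On $I$ put $\gamma_s=(\rho_s^--\Phi/s)^+$. The choices $v=\kappa1_{\{\gamma_s>0\}}$ and $v=(u_a-\bar u)1_{\{\rho_s>0\}}$ in (19) yield

$$\int_I\gamma_s\,dt\le Cs,\qquad\int_I(\bar u-u_a)\rho_s^+\,dt\le Cs. \tag{20}$$

The second estimate and (18) give $\langle\rho^+,h\rangle\ge0$.

If $\gamma_s(t)\ge\gamma_s(\tau)$, the Hölder continuity of $\Phi$ implies

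$$\gamma_s(t)-\gamma_s(\tau)\le|\rho_s(t)-\rho_s(\tau)|+\min\{\gamma_s(t),\,C|t-\tau|^{1/2}/s\}.$$

Moreover, $\int_0^\infty\min\{\gamma^2,C^2\tau/s^2\}\,\tau^{-3/2}d\tau=4C\gamma/s$. The squared $H^{1/4}(I)$-seminorm of $\gamma_s$ is therefore at most $C+Cs^{-1}\int_I\gamma_s$, which is bounded by (20). Thus $\gamma_s\rightharpoonup0$, and

$$\min\{\rho_s^-,\Phi/s\}=\rho_s^--\gamma_s\rightharpoonup\rho^-\quad\text{in }H^{1/4}(I).$$

We apply (18) to $g=\Phi/s-\min\{\rho_s^-,\Phi/s\}$ and use $\langle\Phi,h\rangle=0$. In the limit this gives $\langle\rho^-,h\rangle\le0$. □

**Theorem 2** (Necessary optimality conditions) *Let* (A1)–(A5) *hold, let $\alpha_3=0$, and let $\bar u$ be a local minimizer of* (P) *that satisfies* (R). *Then* (S) *holds, and $\mathcal Q\ge0$ on $\mathcal C\times\mathbb R^n$.*

*Proof* By Theorem 1(b), the compact set $Z_-$ is discrete and consists of switching times. This gives (S). By Theorem 1(a), Lemma 7 applies to every $h\in\mathcal C$. For $\eta\in\mathbb R^n$, put $u_k=u[v_k,s_k\eta]$. Then $u_k\to\bar u$ in $L^1$, and (15) gives

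$$\lim_{k\to\infty}s_k^{-2}\big(j(u_k)-j(\bar u)\big)=\tfrac12\mathcal Q(h,\eta). \tag{21}$$

The left-hand side is nonnegative. □

For the converse, we show that near a point of $Z_-$ a single switch is better than any other control with the same integral.

**Lemma 8** *Let* (R) *and* (S) *hold. There are $r\in(0,r_0/4)$, $c>0$ and a weak-$*$ neighborhood of $\bar u$ in $U_{\rm ad}$ with the following property. Put $I_i=(t_i-r,t_i+r)$, and let $u^{(1)}$ be a control in this neighborhood that equals $\bar u$ outside $V\cup\bigcup_iI_i$. On each $I_i$, replace $u^{(1)}$ by the step function that has the same two values as $\bar u$, in the same order, and the same integral as $u^{(1)}$. The resulting control $u^{(2)}$ satisfies*

$$j(u^{(1)})\ge j(u^{(2)})+c\|u^{(1)}-u^{(2)}\|_1^{3/2}.$$

*Proof* Let $\tau_i$ be the switching time of $u^{(2)}$ in $I_i$. As $u^{(1)}\rightharpoonup^*\bar u$, we have $\tau_i\to t_i$ and $u^{(2)}\rightharpoonup^*\bar u$. Below, $o(1)$ denotes quantities that become arbitrarily small if first $r$ and then the neighborhood are chosen small. We apply (11) with base point $u^{(2)}$ and $w=u^{(1)}-u^{(2)}$.

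On $I_i$ we have $w(\tau_i+t)=\sigma_iD\,(g_1(-t)-g_2(t))$. Here $g_1,g_2$ are supported in $[0,2r]$, take values in $[0,1]$, and have the same integral $m$. We may assume $m>0$. Put

$$M=\int\sqrt t\,(g_1+g_2)\,dt,\qquad S_l=\iint_{s<t}\frac{g_l(t)g_l(s)}{\sqrt{t-s}}\,ds\,dt,\qquad S_{12}=\iint\frac{g_1(s)g_2(t)}{\sqrt{s+t}}\,ds\,dt .$$

Since $\int_{I_i}w=0$, we may subtract $\Phi_{u^{(2)}}(\tau_i)$ in the linear term of (11). Lemma 3 applies with the fixed radius $r_0/2$. By that lemma and (7), the contribution of $I_i$ to the linear and quadratic terms is

$$\frac{D^2|\Lambda(t_i)|}{\sqrt\pi}\Big(2M-S_1-S_2+S_{12}+o(1)\,(M+S_1+S_2+S_{12})\Big).$$

The bounds $0\le g_l\le1$ imply

$$M\ge\tfrac43m^{3/2},\qquad S_1+S_2\le2M,\qquad S_1,\,S_2,\,S_{12}\le2m^{3/2}.$$

By the Cauchy–Schwarz inequality, $m^4\le S_{12}\iint g_1(s)g_2(t)\sqrt{s+t}\,ds\,dt\le S_{12}\,mM$. Hence

$$2M-S_1-S_2+S_{12}\ge\max\{2M-4m^{3/2},\ m^3/M\}\ge M/16,$$

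where the last step distinguishes whether $M\ge4m^{3/2}$ or not.

The interactions of different intervals and the error in (11) are $O(\|w\|_1^2)$, with a constant independent of $r$. Since $m^2\le C\sqrt r\,M$, they are absorbed for small $r$. The bound $M\ge\frac43m^{3/2}$ completes the proof. □

We measure the growth of the cost by

$$\mathcal N(w)^2=\|1_Vw\|_*^2+\|w\|_{L^1((0,T)\setminus V)}^2 .$$

**Theorem 3** (Characterization of quadratic growth) *Let* (A1)–(A5) *hold, let $\alpha_3=0$, and let $\bar u$ be a stationary control that satisfies* (R). *Then the following statements are equivalent.*

(i) *Condition* (S) *holds, and $\mathcal Q(h,\eta)>0$ for all nonzero $(h,\eta)\in\mathcal C\times\mathbb R^n$.*

(ii) *There are $\delta,\varepsilon>0$ such that*

$$j(u)\ge j(\bar u)+\delta\,\mathcal N(u-\bar u)^2\quad\text{for all }u\in U_{\rm ad}\text{ with }\|\theta_u-\bar\theta\|_{L^2(Q)}\le\varepsilon .$$

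(iii) *There are $\delta,\varepsilon>0$ such that*

$$j(u)\ge j(\bar u)+\delta\|u-\bar u\|_{H^{-1}(\mathbb R)}^2\quad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|_1\le\varepsilon .$$

*Proof* Statement (ii) implies (iii), by Lemma 1(b) and because $\|w\|_{H^{-1}}\le C\mathcal N(w)$.

Assume (iii). Then (S) holds by Theorem 2. The controls in (21) satisfy

$$(u_k-\bar u)/s_k\to h-D\sum_i\sigma_i\eta_i\delta_{t_i}$$

in the sense of distributions. This limit is nonzero if $(h,\eta)\ne0$. By weak lower semicontinuity of the norm, (iii) and (21) give $\mathcal Q(h,\eta)>0$.

Now assume (i), and suppose that (ii) fails. Then there are $u_k\in U_{\rm ad}$ with $\theta_{u_k}\to\bar\theta$ in $L^2(Q)$ and

$$j(u_k)<j(\bar u)+\tfrac1k\,\mathcal N(u_k-\bar u)^2. \tag{22}$$

*Step 1: Weak convergence.* Let $u$ be a weak-$*$ limit of a subsequence. By Lemma 1(c), $\theta_u=\bar\theta$ and $j(u)\le j(\bar u)$. Then (10) and (12) give $u=\bar u$ a.e. outside $Z$. The boundary condition gives $(u-\bar u)b=0$, and $b(t)\ne0$ on $Z$ by (R). Hence $u_k\rightharpoonup^*\bar u$.

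*Step 2: The strongly active set.* Take the intervals $I_i$ from Lemma 8, and let $A=(0,T)\setminus(V\cup\bigcup_iI_i)$. By (R), $|\Phi(t)|\ge c(T-t)$ on $A$. Let $u_k^{(1)}$ equal $\bar u$ on $A$ and $u_k$ elsewhere. We use (10) with base point $u^{(1)}_k$ and $w=u_k-u_k^{(1)}$.

Both controls converge weakly-$*$ to $\bar u$, so that $\|\vartheta\|_\infty\to0$. By Lemma 1(a) and (b), the last two terms in (10) are bounded by $C\|\vartheta\|_\infty\int(T-t)|w|$. By Lemma 1(c) and (12), the first term is at least $(c-o(1))\int(T-t)|w|$. Since $|w|\le D$, we obtain for large $k$

$$j(u_k)-j(u_k^{(1)})\ge\frac c2\int_0^T(T-t)|w|\,dt\ge\frac c{4D}\|u_k-u_k^{(1)}\|_1^2 .$$

*Step 3: The switches.* Lemma 8 provides controls $u^{(2)}_k=u[v_k,\eta^k]$ with $v_k=1_V(u_k-\bar u)$ and

$$j(u_k^{(1)})-j(u_k^{(2)})\ge c\|u_k^{(1)}-u_k^{(2)}\|_1^2 .$$

By Step 1, $s_k=(\|v_k\|_*^2+|\eta^k|^2)^{1/2}\to0$. Furthermore,

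$$\mathcal N(u_k-\bar u)^2\le C\big(s_k^2+\|u_k-u_k^{(1)}\|_1^2+\|u_k^{(1)}-u_k^{(2)}\|_1^2\big).$$

For large $k$, (22) therefore gives $j(u_k^{(2)})<j(\bar u)+Cs_k^2/k$. In particular, $s_k>0$.

*Step 4: Passage to the limit.* Along a subsequence, $h_k=v_k/s_k\rightharpoonup h$ in $X$ and $\eta^k/s_k\to\eta$. By (12) and (15),

$$s_k^{-1}\int_0^T|\Phi|\,|h_k|\,dt+\tfrac12\mathcal Q(h,\eta)+B(h_k-h)\le o(1). \tag{23}$$

Thus $\int|\Phi||h_k|\to0$, and $h$ is supported in $Z\cap\bar V=Z_+$. Since $\mathcal T$ is weakly closed, $h\in\mathcal C$. Lemma 4(c) and (23) yield

$$\tfrac12\mathcal Q(h,\eta)+c\|h_k-h\|_*^2\le o(1).$$

By (i), this forces $(h,\eta)=0$ and $h_k\to0$ in $X$. This contradicts $\|h_k\|_*^2+|\eta^k/s_k|^2=1$. □

*Remark 2* If $h$ is supported in an interval of length $\varepsilon$, then (4) gives $|j''(\bar u)h^2|\le C\sqrt\varepsilon\,\|h\|_{L^2}^2$. For $\alpha_3=0$, the condition (SSC) of [17] therefore fails whenever $Z\ne\emptyset$. By (12), this includes every nonconstant stationary control.

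*Remark 3* The exponents in (ii) are sharp. A feasible needle variation of fixed height and length $\varepsilon$ at a point of $Z_+$ raises the cost by $O(\varepsilon^{3/2})$, by (11). Its squared $H^{-\sigma}$-norm is of order $\varepsilon^{1+2\sigma}$. So no $\sigma<1/4$ is possible if $Z_+\neq\emptyset$. Moving a switch by $\eta$ raises the cost by $O(\eta^2)$, so the exponent two of the $L^1$-norm cannot be lowered if $Z_-\ne\emptyset$.

### 2.5 Positive Tikhonov parameter

We now let $j_\alpha(u)=j(u)+\frac{\alpha_3}2\|u\|_{L^2}^2$ and $\Phi_\alpha=\Phi+\alpha_3\bar u$. Let $\mathcal C_\alpha$ be the cone of all $h\in L^2(0,T)$ with $\Phi_\alpha h=0$, with $h\ge0$ where $\bar u=u_a$, and with $h\le0$ where $\bar u=u_b$. The second derivative is $j_\alpha''(\bar u)h^2=\mathcal Q(h,0)+\alpha_3\|h\|_{L^2}^2$, where (13) and (14) are used for $h\in L^2(0,T)$ and $\psi=0$.

**Theorem 4** *Let* (A1)–(A4) *hold, let $\alpha_3>0$, and let $\bar u$ satisfy* (12) *with $\Phi_\alpha$ in place of $\Phi$. Then $j_\alpha''(\bar u)h^2>0$ for all $h\in\mathcal C_\alpha\setminus\{0\}$ if and only if there are $\delta,\varepsilon>0$ such that*

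$$j_\alpha(u)\ge j_\alpha(\bar u)+\delta\|u-\bar u\|_{L^2}^2\quad\text{for all }u\in U_{\rm ad}\text{ with }\|\theta_u-\bar\theta\|_{L^2(Q)}\le\varepsilon .$$

*Proof* Identity (9) with $\psi=0$, formula (10) and Lemma 1(b) do not use (A5). Let $u_k=\bar u+s_kh_k\in U_{\rm ad}$ with $s_k\downarrow0$ and $h_k\rightharpoonup h$ in $L^2$. The state differences tend to zero uniformly. By the energy estimate, $(\theta_{u_k}-\bar\theta)/s_k$ is bounded in $W(0,T)$. It therefore converges to the linearized temperature in $L^2(Q)$ and $L^2(\Sigma)$. Now (9) gives

$$j_\alpha(u_k)-j_\alpha(\bar u)=s_k\int_0^T\Phi_\alpha h_k\,dt+\frac{s_k^2}2\Big(j_\alpha''(\bar u)h^2+\alpha_3\|h_k-h\|_{L^2}^2+o(1)\Big). \tag{24}$$

Assume the growth condition. For $h\in\mathcal C_\alpha$, let $h^m$ be its pointwise projection onto $[m(u_a-\bar u),m(u_b-\bar u)]$. Then $h^m$ is a feasible direction, $\Phi_\alpha h^m=0$, and $h^m\to h$ in $L^2$. By (24), $j_\alpha''(\bar u)h^2\ge2\delta\|h\|_{L^2}^2$.

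Conversely, assume positivity, and let $u_k$ violate the growth condition with $\delta=\varepsilon=1/k$. The temperatures are bounded in $L^2(0,T;H^1(\Omega))$, so they also converge in $L^2(\Sigma)$. Then (10) shows that $s_k=\|u_k-\bar u\|_{L^2}\to0$. A weak limit $h$ of $h_k=(u_k-\bar u)/s_k$ belongs to $\mathcal C_\alpha$ by (24). The same formula gives $h=0$ and $h_k\to0$ in $L^2$, a contradiction. □

The directions $h^m$ vanish on every strongly active set. Hence (SSC) of [17] implies the positivity in Theorem 4, and Theorem 4 contains [17, Theorem 5].

Theorem 3 also describes the limit $\alpha_3\downarrow0$.

**Corollary 1** *Let the assumptions and statement* (i) *of Theorem 3 hold. For small $\alpha_3>0$, the functional $j_\alpha$ has a local minimizer $u_\alpha$ with*

$$\mathcal N(u_\alpha-\bar u)\le C\alpha_3,\qquad\|u_\alpha-\bar u\|_{L^2}\le C\sqrt{\alpha_3}.$$

*Proof* Let $u_\alpha$ minimize $j_\alpha$ on the weak-$*$ compact set of controls in (ii), and put $w=u_\alpha-\bar u$. By Theorem 1(a), $\bar u\in H^{1/4}$ near $\bar V$. Therefore

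$$\delta\mathcal N(w)^2+\frac{\alpha_3}2\|w\|_{L^2}^2\le-\alpha_3\int_0^T\bar uw\,dt\le C\alpha_3\mathcal N(w).$$

This gives both estimates. By Lemma 1(b), the constraint on the temperature is inactive for small $\alpha_3$. □

## 3 Examples

### 3.1 A test problem

We construct a singular arc that satisfies condition (i) of Theorem 3 for the functional of [17] with $\alpha_3=0$. Let $\Omega=(0,1)$, $G=0$, $\theta_w=0$, $\alpha_0=0$, $\beta(0)=1$ and $\beta(1)=2$.

Fix $0<T_1<T_2<T$. Let $\bar u$ be smooth, strictly between the bounds on $(T_1,T_2)$, and equal to $u_a$ elsewhere. Let $\theta_0$ be a positive eigenfunction of the Laplacian with Robin coefficient $u_a\beta$. Then $\bar\theta$ is smooth and positive on $\bar Q$.

Choose a smooth function $g\ge0$ on $[0,T]$ whose zero set is $[T_1,T_2]$. Let $\bar p(\cdot,t)$ be the cubic polynomial that satisfies the Robin conditions in (3) and

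$$(\bar p\bar\theta)(0,t)=-(T-t)(1+2g(t)),\qquad(\bar p\bar\theta)(1,t)=\tfrac12(T-t)(1+g(t)).$$

For $\theta_d=\bar\theta+(\bar p_t+\bar p_{xx})/\alpha_2$, this is the adjoint state. We find $\Phi=(T-t)g$ and $\Lambda=T-t$. Thus $\bar u$ is stationary, (R) holds, $Z_+=[T_1,T_2]$ and $Z_-=\emptyset$.

By Lemma 6,

$$\mathcal Q(h)=\alpha_2\|z_h\|_{L^2(Q)}^2+2B(h)+R(h),$$

where $z_h$ solves (13) and $R$ is weakly sequentially continuous. None of $z_h$, $B$ and $R$ depends on $\alpha_2$.

Suppose that $\mathcal Q(h_k)\le0$ for $\alpha_2=k$ and $\|h_k\|_*=1$. Then $z_{h_k}\to0$ in $L^2(Q)$. Every weak limit $h$ satisfies $z_h=0$, hence $hb=0$, and so $h=0$. It follows that $B(h_k)\le o(1)$, contrary to Lemma 4(c). Thus (i) holds for all large $\alpha_2$, whereas (SSC) of [17] fails by Remark 2.

### 3.2 Uniform spray with a linear control cost

Let $G$ be arbitrary as in (A2), let $\beta$ equal a constant $\beta_0>0$ on $\Gamma_1$, and let $\alpha_0\ne0=\alpha_3$. Then

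$$\Lambda=\beta_0(\alpha_0-\Phi),\qquad\Phi(T)=\alpha_0 .$$

Hence $\Lambda=\beta_0\alpha_0$ on $Z$, and (R) reduces to $\Phi(0)\ne0$.

If the coolant has a price $\alpha_0>0$, Theorem 1 shows that every locally optimal control is continuous on $(0,T)$. If, in addition, $\Phi(0)<0$, the control starts at $u_b$ and ends at $u_a$. It must then contain a singular arc. If $\alpha_0<0$ and $\Phi(0)\ne0$, every locally optimal control is bang-bang with finitely many switches.

Both cases occur. Take $\Omega=(0,1)$, $G=0$, $\theta_w=0$, $\theta_0>0$ and $\alpha_2>0$. For $\theta_d=0$, the comparison principle gives $\Phi_u(0)\le\alpha_0-c$ with $c>0$ independent of $u$. For a constant $\theta_d>\max\theta_0$, it gives $\Phi_u(0)\ge\alpha_0+c$. Global minimizers exist by Lemma 1(c). They have a singular arc in the first case if $0<\alpha_0<c$, and at least one switch in the second case if $-c<\alpha_0<0$.

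## 4 Conclusions

We have extended the second-order theory for the cooling of multiphase steel to the case without Tikhonov term. Under (A5), the sign of the boundary integral $\Lambda$ decides whether an optimal control is continuous or bang-bang with isolated switches. Under the additional condition (R), one quadratic form gives necessary and sufficient conditions without gap, and the growth holds in a neighborhood of the temperature field.

Our analysis does not cover zeros of the switching function at which $\Lambda$ vanishes as well. This happens, for instance, for a uniform spray profile with $\alpha_0=0$. Degenerate behavior of the switching function at the two end times also remains open.
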